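# The Exact Decoupling Time of Linear Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods are linear two-timescale schemes, with a slow iterate $\theta_n$ and a fast iterate $w_n$ whose stepsizes decay as $n^{-\alpha}$ and $n^{-\beta}$, where $1>\alpha>\beta>0$. Dalal, Szörényi, and Thoppe showed that sparsely projected versions of such schemes eventually attain the decoupled rates $\tilde O(n^{-\alpha/2})$ and $\tilde O(n^{-\beta/2})$ with high probability. We remove the projections and bound both errors at every time and every confidence level. Each bound has three terms, and a single scalar example shows that all three are necessary. As a result, we find the exact order of the worst-case time from which both iterates obey decoupled sub-Gaussian bounds with probability $1-\delta$:
$$(\ln(1/\delta))^{\max\{1/\beta,\ (1-\beta)/(1-\alpha)\}}.$$
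With sparse projections the exponent is exactly $1/\beta$, so they improve the order if and only if $\alpha>1-\beta+\beta^2$. Our constants are dimension-free and polynomial in the problem parameters. We also treat Markov noise, and show that GTD(0), GTD2, and TDC attain the exponent $1/\beta$ without projections.

## 1 Introduction

Many Reinforcement Learning (RL) algorithms are Stochastic Approximation (SA) schemes: they solve an equation by taking small steps along noisy evaluations of it. We study linear schemes with two stepsizes,
$$\theta_{n+1}=\theta_n+\alpha_n[h_1(\theta_n,w_n)+M^{(1)}_{n+1}],\tag{1}$$
$$w_{n+1}=w_n+\beta_n[h_2(\theta_n,w_n)+M^{(2)}_{n+1}].\tag{2}$$
Here $\theta_n\in\mathbb R^{d_1}$, $w_n\in\mathbb R^{d_2}$, $h_i(\theta,w)=v_i-\Gamma_i\theta-W_iw$, and $M^{(i)}_n$ is noise. The main RL examples are GTD(0) (Sutton, Maei, and Szepesvári 2009), GTD2, and TDC (Sutton et al. 2009).

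Convergence of two-timescale SA goes back to Borkar (1997). Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006) proved that the errors are asymptotically normal at the scales $\sqrt{\alpha_n}$ and $\sqrt{\beta_n}$. Each scale involves only one stepsize, a property called decoupling. Finite-time mean-square versions are due to Kaledin et al. (2020) and Haque, Khodadadian, and Maguluri (2024). High-probability bounds for projected schemes appear in Dalal et al. (2018) and, for nonlinear schemes with Markov noise and bounded iterates, in Singh, Borkar, and Moulines (2026).

Two papers are closest to ours. Dalal, Szörényi, and Thoppe (2020, Theorem 3) obtain decoupled bounds for sparsely projected iterates, valid with probability $1-\delta$ for all $n\ge N$. Their $N$ is at least $u^u$, where $u$ grows polynomially with the dimension. Their constant for $\theta_n$ contains $N^{\alpha/2}$, so that bound grows at least like $(\ln(1/\delta))^{\alpha/(2\beta)}$.

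Butyrin et al. (2025) avoid projections. For martingale noise and $1/2<\beta<\alpha<1$, they bound the $L^p$ errors by multiples of $p^2\sqrt{\alpha_n}$ and $p^3\sqrt{\beta_n}$, plus transients. This requires shifting the stepsize index by an amount of order $p^{4/\alpha}$. The resulting tail bounds carry the factors $\ln^2(1/\delta)$ and $\ln^3(1/\delta)$, and the stepsizes depend on $\delta$.

Some waiting time is to be expected. For one timescale, Chen, Maguluri, and Zubeldia (2023) and Agrawal, Maguluri, and Zubeldia (2026) show that multiplicative noise can make the error heavy-tailed. Chandak (2026) recovers sub-Gaussian bounds there by letting the stepsize or the starting time depend on $\delta$.

### Our Contributions

Theorem 3 bounds the errors of the unprojected algorithm for every time and confidence level, with stepsizes that do not depend on that level. It yields decoupled rates with the optimal factor $\sqrt{\ln((n+1)/\delta)}$, from a time that is polynomial in the problem parameters and in $\ln(1/\delta)$. Theorem 4 gives matching lower bounds. To our knowledge, the order of the decoupling time was not previously known, with or without projections.

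The proof has two main ideas. The first is to use one moment order until the iterates return to the unit ball, and another afterwards. The second is to bound a time average of the squared error, which shows that the fast iterate cannot stay large for long.

The results give two insights.

**The slow iterate remembers early bursts.** An event of probability $e^{-L}$ can push $w_n$ to size $\exp(cL^{1-\beta})$ within the first $L$ steps. This error passes into $\theta_n$, which forgets it only at the rate $\exp(-cn^{1-\alpha})$. That is the source of the exponent $(1-\beta)/(1-\alpha)$.

**Projections matter above a threshold.** Sparse projections erase early bursts, but they cannot prevent a burst just before time $n$. For $\alpha=0.9$ and $\beta=0.6$, the worst-case decoupling time has order $\ln^4(1/\delta)$ without them and $\ln^{5/3}(1/\delta)$ with them.

## 2 Main Result

We make two assumptions. The first is weaker than the positive definiteness assumed by Dalal, Szörényi, and Thoppe.

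$\mathcal A_1$ **(Matrices).** All eigenvalues of $W_2$ and of $X_1=\Gamma_1-W_1W_2^{-1}\Gamma_2$ have positive real part.

$\mathcal A_2$ **(Stepsizes).** $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$, with $1>\alpha>\beta>0$.

The noise condition and the projection scheme are theirs.

**Definition 1 (Noise Condition).** The noise is *dominated* if, for $i=1,2$, the $M^{(i)}_n$ are martingale differences for a common filtration $\{\mathcal F_n\}$ and
$$\|M^{(i)}_{n+1}\|\le m_i(1+\|\theta_n\|+\|w_n\|).$$

**Definition 2 (Sparse Projection).** The *sparsely projected* algorithm follows (1)–(2), except that at each index $n=k^k-1$ it also projects $\theta_n$ and $w_n$ onto the balls of radii $R_\theta$ and $R_w$ about the origin.

Let $(\theta^*,w^*)$ be the unique common zero of $h_1$ and $h_2$, and let $\theta_0,w_0$ be deterministic. By $\mathcal A_1$, there are symmetric positive definite matrices $P,Q$ with
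$$X_1^\top P+PX_1=I,\qquad W_2^\top Q+QW_2=I.$$
Fix $K\ge2$ that bounds $m_1,m_2$ and the norms of $\Gamma_i,W_i,W_2^{-1},P^{\pm1},Q^{\pm1},\theta^*,w^*,\theta_0,w_0$. We use two kinds of constants, both of which may increase from line to line:

- $C$ denotes $K^a$ for an absolute constant $a$.
- $D$ denotes $K^a$ for an exponent $a$ that depends only on $(\alpha,\beta)$.

For $\delta\in(0,1)$, put $L_\delta=3+\ln(1/\delta)$ and
$$T_\theta=\Big(\frac{L_\delta}{\ln L_\delta}\Big)^{1/\beta}+L_\delta^{\frac{1-\beta}{1-\alpha}},\qquad T_w=L_\delta^{1/\beta}+L_\delta^{\frac{1-\beta}{1-\alpha}}.$$

**Theorem 3 (Main Result).** *Assume $\mathcal A_1$, $\mathcal A_2$, and dominated noise.*

**(a)** *Let $n\ge1$, $L\ge1$, and $\ell=\min\{L,n\}$. With probability at least $1-e^{-L}$, the iterates (1)–(2) satisfy*
$$\|\theta_n-\theta^*\|\le C\sqrt{\alpha_n\ell}+C\alpha_n\ell\, e^{C\beta_n\ell}+e^{D\ell^{1-\beta}-n^{1-\alpha}},\tag{3}$$
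$$\|w_n-w^*\|\le C\sqrt{\beta_n\ell}+C\beta_n\ell\, e^{C\beta_n\ell}+e^{D\ell^{1-\beta}-n^{1-\alpha}}.\tag{4}$$

**(b)** *With probability at least $1-\delta$, they satisfy*
$$\|\theta_n-\theta^*\|\le C\sqrt{\alpha_n\ln((n+1)/\delta)}\tag{5}$$
*for all $n\ge DT_\theta$, and*
$$\|w_n-w^*\|\le C\sqrt{\beta_n\ln((n+1)/\delta)}\tag{6}$$
*for all $n\ge DT_w$.*

**(c)** *Suppose $\|\theta^*\|+1/K\le R_\theta\le K$ and $\|w^*\|+1/K\le R_w\le K$. With probability at least $1-\delta$, the sparsely projected iterates satisfy (5) and (6) for all $n\ge DL_\delta^{1/\beta}$.*

### Comments on Main Result

1. The constant $C$ does not depend on $\delta,\alpha,\beta,d_1$, or $d_2$. In (b) and (c), only the starting time deteriorates as $\alpha-\beta\to0$.
2. The three terms in (3) and (4) correspond to Gaussian fluctuations, a late burst of the fast iterate, and an early burst.
3. By enlarging $K$, part (c) covers any balls whose interiors contain the solutions.

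### 2.1 Tightness

Let $\{\xi_n\}$ and $\{\eta_n\}$ be independent uniform signs. Consider the scalar system with $\theta_0=w_0=0$ and
$$\begin{aligned}\theta_{n+1}&=\theta_n+\alpha_n[-\theta_n+w_n+\eta_{n+1}],\\ w_{n+1}&=w_n+\beta_n[\tfrac18\theta_n-\tfrac14w_n+\tfrac12\xi_{n+1}w_n+\eta_{n+1}].\end{aligned}\tag{7}$$
Here $W_2=1/4$, $X_1=1/2$, $\theta^*=w^*=0$, and the noise is dominated with $m_1=m_2=1$. The example depends on neither $n$ nor $\delta$.

**Theorem 4 (Lower Bound).** *Under $\mathcal A_2$, system (7) has the following properties.*

**(a)** *There is $c=c(\alpha,\beta)>0$ such that, for $n\ge1/c$, $L\ge6$, and $\ell=\min\{L,n\}$,*
$$\mathbb P\Big\{|\theta_n|\ge c\Big[\sqrt{\alpha_n\ell}+\alpha_n\ell e^{c\beta_n\ell}+e^{c\ell^{1-\beta}-n^{1-\alpha}/c}\Big]\Big\}\ge e^{-L}.$$
*The same holds for $w_n$, with $\beta_n$ in place of $\alpha_n$.*

**(b)** *Fix any value of $C$ in (5) and (6). There is $c'>0$ such that, for all small $\delta$, inequality (5) fails with probability greater than $\delta$ at some $n\ge c'T_\theta$. The same is true of (6) at some $n\ge c'T_w$.*

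**(c)** *For the sparsely projected version of (7), inequality (6) fails in this sense at some $n\ge c'L_\delta^{1/\beta}$.*

**(d)** *Almost surely, $\limsup_n|\theta_n|/\sqrt{\alpha_n\ln n}>0$ and $\limsup_n|w_n|/\sqrt{\beta_n\ln n}>0$.*

*Proof.* See Appendix A. ∎

Thus (3) and (4) give the worst-case quantiles up to the values of the constants, including those in the exponents. The starting times have optimal order in $\delta$, and the logarithm of $n$ in (5) and (6) cannot be removed.

## 3 Applications to Reinforcement Learning

### 3.1 Background

In linear policy evaluation, one observes i.i.d. triples $(\phi_n,\phi_n',R_n)$ consisting of the features of a state, the features of its successor, and a reward. We assume $\|\phi_n\|,\|\phi'_n\|,|R_n|\le1$. For a discount factor $\gamma\in[0,1)$, the temporal difference is
$$\Delta_n=R_n+(\gamma\phi_n'-\phi_n)^\top\theta_n.$$
We assume that $A=\mathbb E[\phi_n(\phi_n-\gamma\phi_n')^\top]$ and $B=\mathbb E[\phi_n\phi_n^\top]$ are invertible.

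### 3.2 The GTD Family

| Method | $(\theta_{n+1}-\theta_n)/\alpha_n$ | $(w_{n+1}-w_n)/\beta_n$ | $W_2$ | $X_1$ |
|---|---|---|---|---|
| GTD(0) | $(\phi_n-\gamma\phi_n')\phi_n^\top w_n$ | $\Delta_n\phi_n-w_n$ | $I$ | $A^\top A$ |
| GTD2 | $(\phi_n-\gamma\phi_n')\phi_n^\top w_n$ | $(\Delta_n-\phi_n^\top w_n)\phi_n$ | $B$ | $A^\top B^{-1}A$ |
| TDC | $\Delta_n\phi_n-\gamma\phi_n'\phi_n^\top w_n$ | $(\Delta_n-\phi_n^\top w_n)\phi_n$ | $B$ | $A^\top B^{-1}A$ |

In each case $\mathcal A_1$ holds. The noise is dominated because the updates are affine with bounded i.i.d. coefficients. These methods cannot produce a large early burst, which improves on Theorem 3(b).

**Corollary 5.** *Run GTD(0), GTD2, or TDC under $\mathcal A_2$, without projections. With probability at least $1-\delta$, (5) and (6) hold for all $n\ge DL_\delta^{1/\beta}$.*

*Proof.* See Appendix C. ∎

### 3.3 Markov Sampling

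Let $\{Y_n\}$ be a Markov chain with kernel $\mathcal P$ and stationary law $\nu$. Suppose that, for an integer $t_{\rm mix}\le K$,
$$\sup_y\|\mathcal P^j(y,\cdot)-\nu\|_{\rm TV}\le2^{-\lfloor j/t_{\rm mix}\rfloor}.$$
Let $F_i(y;\theta,w)$ be affine in $(\theta,w)$, with coefficients that have norm at most $K$ and mean zero under $\nu$.

**Corollary 6.** *Assume $\mathcal A_1$ and $\mathcal A_2$, and replace $M^{(i)}_{n+1}$ in (1)–(2) by $F_i(Y_{n+1};\theta_n,w_n)$. Then Theorem 3(a) holds with $C\beta_n$ added to the right side of (3). If $\alpha\le2\beta$, Theorem 3(a) and (b) hold unchanged.*

*Proof.* See Appendix D. ∎

The condition $\alpha\le2\beta$ covers all square-summable stepsizes in $\mathcal A_2$. Example (7) belongs to this model, so the lower bounds apply here too.

## 4 Proof of the Main Result

We first state an intermediate theorem and deduce Theorem 3 from it. Let $\varepsilon_n=\alpha_n/\beta_n$ and $J=W_2^{-1}\Gamma_2$. As in Konda and Tsitsiklis (2004), we measure the fast iterate from its moving target:
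$$x_n=\theta_n-\theta^*,\qquad y_n=w_n-w^*+Jx_n.$$
Put $r_n=(\|x_n\|^2+\|y_n\|^2)^{1/2}$ and $S_n=1+r_n$. Both errors are at most $Cr_n$.

To cover Corollary 6, we allow the noise to be $M^{(i)}_{n+1}+e^{(i)}_{n+1}$, where $M^{(i)}$ is dominated, $e^{(i)}$ is adapted, and
$$\|e^{(i)}_{n+1}\|\le\iota K\beta_n(1+\|\theta_n\|+\|w_n\|),\qquad\iota\in\{0,1\}.$$
Theorem 3 uses $\iota=0$. The recursion becomes
$$\begin{aligned}x_{n+1}&=(I-\alpha_nX_1)x_n+\alpha_n[-W_1y_n+M^{(1)}_{n+1}+e^{(1)}_{n+1}],\\ y_{n+1}&=(I-\beta_nW_2)y_n+\beta_n[-\varepsilon_nJ(X_1x_n+W_1y_n)+\tilde M_{n+1}+\tilde e_{n+1}],\end{aligned}\tag{8}$$
where $\tilde M_{n+1}=M^{(2)}_{n+1}+\varepsilon_nJM^{(1)}_{n+1}$ and $\tilde e_{n+1}$ is defined likewise. The martingale terms have norm at most $CS_n$, and the perturbations at most $C\iota\beta_nS_n$. In particular,
$$S_{n+1}\le(1+C\beta_n)S_n.\tag{9}$$

**Theorem 7.** *Run (8) from a time $n_0\ge0$ at which $S_{n_0}\le s_0$ almost surely, with $s_0$ deterministic. Let $L\ge1$ and*
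$$\Lambda=1+\ln s_0+L(n_0+L)^{-\beta}.$$

**(i)** *For each $n\ge n_0$, we have $\mathbb P\{S_n>e^{D\Lambda}\}\le e^{-L}$.*

**(ii)** *Suppose that*
$$n\ge16n_0,\qquad n\ge DL,\qquad n^{1-\alpha}\ge D\Lambda.\tag{10}$$
*Then, with probability at least $1-e^{-L}$,*
$$\|\theta_n-\theta^*\|\le C\big[\sqrt{\alpha_nL}+\alpha_nLe^{C\beta_nL}+\iota\beta_n\big],\tag{11}$$
$$\|w_n-w^*\|\le C\big[\sqrt{\beta_nL}+\beta_nLe^{C\beta_nL}\big].\tag{12}$$

*Proof of Theorem 3(a).* If $L\ge n$, then (9) bounds both errors by $e^{Dn^{1-\beta}}$. Since $n^{1-\alpha}\le n^{1-\beta}=\ell^{1-\beta}$, the last term of (3) and (4) covers this case.

If $L<n$, take $n_0=0$, so that $\Lambda\le CL^{1-\beta}$. For a suitable constant $D_1$ of type $D$, the inequality $n^{1-\alpha}\ge D_1L^{1-\beta}$ implies all of (10), and Theorem 7(ii) applies. If that inequality fails, Theorem 7(i) bounds both errors by
$$e^{DL^{1-\beta}}\le e^{(D+D_1)L^{1-\beta}-n^{1-\alpha}}.\qquad∎$$

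*Proof of Theorem 3(b).* At time $n\ge1$, use the level $L_n=\ln(1/\delta)+2\ln(n+1)$. Then $\sum_{n\ge1}e^{-L_n}\le\delta$. By a union bound, with probability at least $1-\delta$, the bounds (11) and (12) hold with $L=L_n$ at every $n$ for which (10) holds at that level. For $n_0=0$, this includes all $n\ge DL_\delta^{(1-\beta)/(1-\alpha)}$.

If $n\ge DL_\delta^{1/\beta}$, then $C\beta_nL_n\le1$, so (11) and (12) reduce to (5) and (6).

For (5), the weaker condition $n\ge D(L_\delta/\ln L_\delta)^{1/\beta}$ suffices. It gives $n\ge\sqrt{L_\delta}$, and hence $\beta_nL_n\le4D^{-\beta}\ln(n+1)$. For large enough $D$,
$$\alpha_nL_ne^{C\beta_nL_n}\le\sqrt{\alpha_nL_n}\,\sqrt{\varepsilon_n}\,e^{(C+1)\beta_nL_n}\le\sqrt{\alpha_nL_n}.\qquad∎$$

*Proof of Theorem 3(c).* We adapt the coupling argument of Dalal, Szörényi, and Thoppe. Let $N=D_1L_\delta^{1/\beta}$, with $D_1$ a large constant of type $D$. Write $t_k=k^k-1$, choose $k$ with $t_k<N\le t_{k+1}$, and set $n_0=t_k$. Then $S_{n_0}\le C$.

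The ratio $(t_{k+1}+1)/(t_k+1)$ lies between $2(k+1)$ and $e(k+1)$. For large $N$, it follows that
$$t_{k+1}\ge N':=\max\{N,16n_0\},\qquad n_0+1\ge N/(6\ln N).$$
For $n\ge N'$, the value of $\Lambda$ at level $L_n$ is therefore at most
$$C+6L_nN^{-\beta}\ln N\le C\ln^2(n+1).$$
Hence (10) holds at level $L_n$ for all $n\ge N'$.

Let $\tau'$ be the first time after $n_0$ at which a projection moves an iterate. Run the unprojected recursion from the same point at time $n_0$, with the noise $M^{(i)}_{n+1}\mathbf 1\{\tau'>n\}$. The two processes agree before $\tau'$, so this noise is dominated.

By the argument for (b), with probability at least $1-\delta$ the unprojected process satisfies (5) and (6) for all $n\ge N'$. Those bounds are below $1/K$, so it then lies inside both balls. If $\tau'$ were finite, this process would lie outside one of the balls at time $\tau'\ge t_{k+1}\ge N'$. Hence $\tau'=\infty$ on this event. Since $N'\le16N$, the claim follows. ∎

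The next three subsections prove Theorem 7. Put
$$\mu=\frac1{8K},\qquad\pi_{m,n}=\prod_{k=m}^{n-1}(1-\mu\alpha_k),\qquad|x|_P^2=x^\top Px,\qquad|y|_Q^2=y^\top Qy,$$
and write $\|U\|_{L^p}=(\mathbb E\|U\|^p)^{1/p}$. The Lyapunov equation gives
$$|(I-\alpha_kX_1)x|_P^2=|x|_P^2-\alpha_k\|x\|^2+\alpha_k^2|X_1x|_P^2,$$
and similarly for $W_2$. Thus, for $k\ge D$,
$$|(I-\alpha_kX_1)x|_P\le(1-2\mu\alpha_k)|x|_P,\qquad|(I-\beta_kW_2)y|_Q\le(1-2\mu\beta_k)|y|_Q.\tag{13}$$

We need two lemmas, which are proved in Appendix B.

**Lemma 8.** *There are a constant $C_0$ of type $C$ and an integer $n_*\le D$, with $2C_0\beta_{n_*}\le1$, such that the following holds. If $n\ge m\ge\max\{n_0,n_*\}$ and $2\le p\le1/(C_0\beta_m)$, then*
$$\|r_n\|_{L^p}^2\le C\pi_{m,n}\|r_m\|_{L^p}^2+Cp\beta_m.\tag{14}$$
*Moreover, for $\tau=\inf\{k\ge m:r_k\le1\}$,*
$$\|r_n\mathbf 1\{\tau>n\}\|_{L^p}^2\le C\pi_{m,n}\|r_m\|_{L^p}^2.\tag{15}$$
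*Both bounds also hold conditionally on any event of positive probability in $\mathcal F_m$.*

**Lemma 9.** *Let $d_{k+1}$ be finitely many martingale differences in a Euclidean space. Suppose $\|d_{k+1}\|\le c_k$, where $c_k$ is bounded and $\mathcal F_k$-measurable. For fixed $\lambda,L>0$, with probability at least $1-2e^{-L}$,*
$$\Big\|\sum_kd_{k+1}\Big\|\le\frac\lambda2\sum_kc_k^2+\frac L\lambda.$$

### 4.1 Return to the Unit Ball and the Fast Iterate

Let $m=n_0+\lceil L\rceil+n_*$. Then
$$\sum_{k=n_0}^{m-1}\beta_k\le\frac{m^{1-\beta}-n_0^{1-\beta}}{1-\beta}\le\frac{(m-n_0)m^{-\beta}}{1-\beta}\le D\Lambda.$$
By (9), $S_k\le e^{D\Lambda}$ almost surely for $n_0\le k\le m$. Put $p_0=1/(C_0\beta_m)$. Using (14) for $k\ge m$, we obtain
$$\|S_k\|_{L^{p_0}}\le e^{D\Lambda}\quad\text{for all }k\ge n_0.$$
Since $L/p_0\le C_0\Lambda$, Markov's inequality proves Theorem 7(i).

Now assume (10), and let
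$$n_1=\lceil n/8\rceil,\qquad n_2=\lceil n/4\rceil,\qquad n_3=\lceil n/2\rceil.$$
Then $n_1\ge m$, and
$$\max\{\pi_{n_1,n_2},\pi_{n_2,n_3},\pi_{n_3,n}\}\le e^{-n^{1-\alpha}/C}\le\alpha_n.\tag{16}$$
Let $\tau=\inf\{k\ge n_1:r_k\le1\}$. On $\{\tau>n_2\}$ we have $r_{n_2}>1$, so (15) and (10) give
$$\mathbb P\{\tau>n_2\}\le\exp\big(p_0[D\Lambda-n^{1-\alpha}/C]\big)\le e^{-L}.\tag{17}$$

We restart at $\tau$ with a new moment order. For $s\ge2$, let $p=\min\{s,1/(C_0\beta_{n_1})\}$. Since $\beta_{n_1}\le8\beta_n$, we have $s/p\le1+C\beta_ns$.

Condition on $\{\tau=j\}$, where $n_1\le j\le n_2$. By (14) and (16), $\|r_k\|_{L^p}^2\le Cs\beta_n$ for $n_3\le k\le n$. Applying Markov's inequality and summing over $j$ gives
$$\mathbb P\{\tau\le n_2,\ r_k^2>C\beta_ns\,e^{C\beta_ns}\}\le e^{-s},\qquad n_3\le k\le n.$$
Use this with $s=2L$ at $k=n$, and with $s=2L+\ln n$ at every $k\in[n_3,n]$. Note that $C\beta_n\ln n\le1$ because $n\ge D$. Together with (17), this shows that, for a deterministic $H=Ce^{C\beta_nL}$, the event
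$$\mathcal G=\{r_n^2\le\beta_nLH\}\cap\{S_k^2\le H\text{ for all }n_3\le k\le n\}$$
has probability at least $1-3e^{-L}$.

Since $e^t\le1+\sqrt t\,e^{2t}$ for $t\ge0$,
$$\sqrt{\beta_nLH}\le C\big[\sqrt{\beta_nL}+\beta_nLe^{C\beta_nL}\big].\tag{18}$$
Thus (12) holds on $\mathcal G$.

### 4.2 A Time Average of the Squared Error

Using only $S_k^2\le H$ would multiply the Gaussian term of (11) by $\sqrt H$. To avoid this, we bound
$$\Omega=\sum_{k=n_3}^{n-1}\omega_kr_k^2,\qquad\omega_k=\alpha_k\pi_{k+1,n}.$$
The weights satisfy $\omega_k\le2\alpha_n$ and, by telescoping, $\sum_k\omega_k\le1/\mu$.

We use a weighted Lyapunov function of the kind found in Gupta, Srikant, and Ying (2019) and Doan (2020):
$$V_k=|x_k|_P^2+5K^4\varepsilon_k|y_k|_Q^2.$$
Expanding the squares in (8) gives
$$\begin{aligned}|x_{k+1}|_P^2&\le|x_k|_P^2+\alpha_k\big[-\|x_k\|^2+2K^2\|x_k\|\|y_k\|+2x_k^\top PM^{(1)}_{k+1}+C\beta_kS_k^2\big],\\ |y_{k+1}|_Q^2&\le|y_k|_Q^2+\beta_k\big[-\|y_k\|^2+C\varepsilon_kr_k^2+2y_k^\top Q\tilde M_{k+1}+C\beta_kS_k^2\big].\end{aligned}$$
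The cross term is at most $\|x_k\|^2/4+4K^4\|y_k\|^2$, and $\varepsilon_{k+1}\le\varepsilon_k$. For $k\ge n_3\ge D$, we also have $C(\varepsilon_k+\beta_k)\le1/4$ and $\mu V_k\le r_k^2/8$. Therefore
$$V_{k+1}\le(1-\mu\alpha_k)V_k+\alpha_k\big[-r_k^2/4+C\beta_k+\chi_{k+1}\big],$$
where $\chi_{k+1}$ is a martingale difference with $|\chi_{k+1}|\le Cr_kS_k$.

Iterate from $n_3$ to $n$, and use $V_n\ge0$ and (16). On $\mathcal G$, this gives
$$\Omega/4\le C\alpha_nH+C\beta_n+\sum_k\omega_k\chi_{k+1}\mathbf 1\{S_k^2\le H\}.$$
Apply Lemma 9 to the last sum, with $c_k=C\omega_kr_k\sqrt H$. Then $\sum_kc_k^2\le C_2\alpha_nH\Omega$ for a constant $C_2$ of type $C$. With $\lambda=1/(4C_2\alpha_nH)$, the sum is at most $\Omega/8+4C_2\alpha_nLH$, except with probability $2e^{-L}$. Hence
$$\Omega\le C(\beta_n+\alpha_nLH)\tag{19}$$
on an event $\mathcal G'\subseteq\mathcal G$ of probability at least $1-5e^{-L}$.

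### 4.3 The Slow Iterate

Following Mokkadem and Pelletier (2006), we use the fast recursion to cancel $W_1y_k$ from the slow one. Let $G=W_1W_2^{-1}$ and
$$\hat x_k=x_k-\varepsilon_{k-1}G(w_k-w^*).$$
Since $h_2(\theta_k,w_k)=-W_2y_k$, substitution gives
$$\hat x_{k+1}=(I-\alpha_kX_1)\hat x_k+\alpha_k(\zeta_{k+1}+\rho_{k+1}),$$
where $\zeta_{k+1}=M^{(1)}_{k+1}-GM^{(2)}_{k+1}$ and
$$\rho_{k+1}=\Big[\frac{\varepsilon_{k-1}-\varepsilon_k}{\alpha_k}I-\varepsilon_{k-1}X_1\Big]G(w_k-w^*)+e^{(1)}_{k+1}-Ge^{(2)}_{k+1}.$$
We have $0\le\varepsilon_{k-1}-\varepsilon_k\le\varepsilon_{k-1}/(k+1)\le\varepsilon_{k-1}\alpha_k$. Thus, for $n_3\le k<n$,
$$\|\rho_{k+1}\|\le C\varepsilon_nr_k+C\iota\beta_nS_k.$$

Let $\Phi_k=\prod_{j=k+1}^{n-1}(I-\alpha_jX_1)$. By (13), $\|\Phi_k\|\le K\pi_{k+1,n}$. Iterating from $n_3$ and using Cauchy–Schwarz, we get on $\mathcal G$
$$\|x_n\|\le\Big\|\sum_{k=n_3}^{n-1}\alpha_k\Phi_k\zeta_{k+1}\Big\|+C\alpha_n\sqrt H+C\varepsilon_n(r_n+\sqrt\Omega)+C\iota\beta_n(1+\sqrt\Omega).\tag{20}$$

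Apply Lemma 9 to the first term, with $c_k=C\omega_kS_k$. On $\mathcal G'$, (19) gives
$$\sum_kc_k^2\le C\alpha_n(1+\Omega)\le\sigma^2,\qquad\sigma^2:=C\alpha_n(1+\alpha_nLH).$$
The number $\sigma$ is deterministic, so we may take $\lambda=\sqrt L/\sigma$. On $\mathcal G'$, outside an event of probability $2e^{-L}$, the first term of (20) is then at most
$$\tfrac32\sigma\sqrt L\le C\big[\sqrt{\alpha_nL}+\alpha_nL\sqrt H\big].$$

The second term of (20) obeys the same bound. For the third, $r_n+\sqrt\Omega\le C\sqrt{\beta_nLH}$ on $\mathcal G'$. Multiplying (18) by $\varepsilon_n$ bounds it by $C[\sqrt{\alpha_nL}+\alpha_nLe^{C\beta_nL}]$. By (19), the fourth term is at most $C\iota(\beta_n+\alpha_nLH)$.

Thus (11) and (12) hold with probability at least $1-7e^{-L}$. Running the argument with $L+2\le3L$ in place of $L$ proves Theorem 7(ii). ∎

## 5 Discussion

For dominated noise and the stepsizes in $\mathcal A_2$, Theorems 3 and 4 determine the form of the worst-case error quantiles and the order of the decoupling time. They also show exactly when sparse projections improve that order.

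We have not optimized the powers of $K$. The lower bounds concern the general linear class, so the exponent $1/\beta$ in Corollary 5 may be improvable for the GTD family. We also prove no lower bound for the extra Markov term when $\alpha>2\beta$. The endpoint $\alpha=1$ and nonlinear function approximation are natural next cases.

## Appendix A. Proof of Theorem 4

The solution of (7) is
$$\begin{pmatrix}\theta_n\\w_n\end{pmatrix}=\sum_{k=0}^{n-1}g_k\eta_{k+1},\qquad g_k=\Psi_{n-1}\cdots\Psi_{k+1}\begin{pmatrix}\alpha_k\\\beta_k\end{pmatrix},$$
where
$$\Psi_j=\begin{pmatrix}1-\alpha_j&\alpha_j\\\beta_j/8&1-\beta_j/4+\beta_j\xi_{j+1}/2\end{pmatrix}.$$
These matrices have nonnegative entries and do not involve $\eta$.

Let $Z$ be either coordinate of the solution, and let $Z^I$ be the part of its sum with $k\in I$. Condition on $\xi$ and on the signs $\eta_{k+1}$ with $k\notin I$. Then $Z-Z^I$ is fixed and $Z^I$ is symmetric, so
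$$\mathbb P\{|Z|\ge t\mid\xi,(\eta_{k+1})_{k\notin I}\}\ge\mathbb P\{Z^I\ge t\mid\xi\}.\tag{21}$$

**Part (a).** Let $n$ be large and $h=\lfloor\ell/3\rfloor$, so that $h\ge\max\{2,\ell/6\}$. We attain each of the three terms with probability at least $e^{-L}$. This suffices, because the largest term is at least a third of their sum. Two of the events force a run of expansive steps, a device used for one timescale by Chen, Maguluri, and Zubeldia (2023).

*A late burst.* Take $I=\{n-h,\dots,n-1\}$, and require $\xi_{k+1}=\eta_{k+1}=1$ for $k\in I$. The partial sums over $I$ then equal the values at time $n$ of a trajectory $(\bar\theta_k,\bar w_k)$ of (7) that starts from zero at time $n-h$ and has all signs positive. It satisfies
$$1+\bar w_{k+1}\ge(1+\beta_n/4)(1+\bar w_k),\qquad\bar\theta_{k+1}=(1-\alpha_k)\bar\theta_k+\alpha_k(1+\bar w_k).$$
Hence $1+\bar w_{n-h+i}\ge e^{\beta_ni/8}$, and
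$$\bar w_n\ge e^{\beta_nh/8}-1\ge\frac{\beta_nh}8e^{\beta_nh/16}.$$
In the last $\lfloor h/2\rfloor\ge h/3$ steps, $1+\bar w_k\ge e^{\beta_nh/16}$. Therefore
$$\bar\theta_n\ge e^{\beta_nh/16}(1-e^{-\alpha_nh/3})\ge e^{\beta_nh/16}\frac{\alpha_nh}{3+\beta_nh}\ge\frac{\alpha_nh}{32}e^{\beta_nh/32}.$$
By (21), each of $|\theta_n|$ and $|w_n|$ reaches its threshold with probability at least $4^{-h}\ge e^{-L}$.

*An early burst.* Take $I=\{0\}$, and require $\xi_2=\dots=\xi_h=1$. The second coordinate of $\Psi_{h-1}\cdots\Psi_1(1,1)^\top$ is at least
$$\prod_{j=1}^{h-1}(1+\beta_j/4)\ge e^{h^{1-\beta}/16}.$$
The matrix $\Psi_h$ passes a fraction $\alpha_h$ of this to the first coordinate. Each later $\Psi_j$ retains a fraction $1-\alpha_j$ of the first coordinate, and $\Psi_{n-1}$ passes a fraction $\beta_{n-1}/8$ back to the second. So both coordinates of $g_0$ are at least
$$\frac{\alpha_n\beta_n}8e^{h^{1-\beta}/16}\prod_{j=1}^{n-1}(1-\alpha_j)\ge e^{h^{1-\beta}/16-Dn^{1-\alpha}}.$$
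By (21), each of $|\theta_n|$ and $|w_n|$ reaches this value with probability at least $2^{-h}$.

*Gaussian fluctuations.* Let $s=\alpha_n$ if $Z=\theta_n$, and $s=\beta_n$ if $Z=w_n$. Put $j=\lfloor1/s\rfloor$. If $h>j$, then $\sqrt{sh}\le sh$, and the late burst already gives the required term.

Suppose $h\le j$. For large $n$ and $n-j\le k<n$, the relevant coordinate of $g_k$ is at least $s(1-2s)^j\ge e^{-4}s$. Let $I$ consist of $h$ disjoint blocks of such indices, each of size $\lfloor j/h\rfloor\ge1/(4sh)$.

Given $\xi$, the block sums are independent and symmetric. Each has variance at least $e^{-8}s/(4h)$, and fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, each is at least half its standard deviation with probability at least $3/32\ge e^{-3}$. Thus
$$\mathbb P\{Z^I\ge\tfrac14e^{-4}\sqrt{sh}\mid\xi\}\ge e^{-3h}.\tag{22}$$
Since $3h\le L$, (21) completes part (a).

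**Part (b).** Apply (a) with $L=L_\delta-4$, so that $e^{-L}>\delta$. Fix a small $t>0$ and let $\delta\to0$. At each of the following times, eventually $\ell=L$ and $\ln((n+1)/\delta)\le2L$.

- At $n=\lfloor tL^{(1-\beta)/(1-\alpha)}\rfloor$, the third term is at least $e^{cL^{1-\beta}/2}$. This violates both (5) and (6).
- At $n=\lfloor tL^{1/\beta}\rfloor$, we have $\beta_nL\to t^{-\beta}$. For small $t$, this gives $c\beta_nL>C\sqrt{2\beta_nL}$, which violates (6).
- At $n=\lfloor t(L/\ln L)^{1/\beta}\rfloor$, we have $\alpha_n\ge L^{-1/\beta}$ and, for small $t$, $e^{c\beta_nL}\ge L^{1/\beta}$. The second term is then at least $L$, which violates (5).

For each iterate, take the larger of its two times.

**Part (c).** For small $\delta$, the interval $[tL^{1/\beta}/2,\,tL^{1/\beta}]$ contains an $n$ with no projection index in $(n-L,n]$. The late-burst argument involves only these steps, and the state at time $n-h$ does not depend on their signs. It therefore applies unchanged, and violates (6) as in the second case above.

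**Part (d).** Use (21) and (22) at the times $n_i=\lceil i^{2/(1-\alpha)}\rceil$, with $h=\lfloor(\ln i)/3\rfloor$. For large $i$, we have $h\le j\le n_i-n_{i-1}$. Given $\xi$ and $\eta_1,\dots,\eta_{n_{i-1}}$, the event $|Z|\ge\frac14e^{-4}\sqrt{sh}$ at time $n_i$ thus has probability at least $1/i$. By the conditional Borel–Cantelli lemma, it occurs infinitely often almost surely. Since $h$ has order $\ln n_i$, the claim follows. ∎

## Appendix B. Technical Results

*Proof of Lemma 8.* For $p\ge2$ and Euclidean random vectors $U,V\in L^p$ with $\mathbb E[V\mid U]=0$,
$$\|U+V\|_{L^p}^2\le\|U\|_{L^p}^2+(p-1)\|V\|_{L^p}^2.\tag{23}$$
This is the one-column case of Huang et al. (2022, Proposition 4.3); see also Ricard and Xu (2016). Its use for linear SA follows Durmus et al. (2021). All moments below are finite by (9).

Let $a_k=\|P^{1/2}x_k\|_{L^p}^2$ and $b_k=\|Q^{1/2}y_k\|_{L^p}^2$. In each line of (8), apply (23) and (13) to the sum of the first term and the martingale term. Add the remaining terms by the triangle inequality. Then use
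$$(u+v)^2\le\frac{u^2}{1-t}+\frac{v^2}t$$
with $t=2\mu\alpha_k$ or $t=2\mu\beta_k$. For a constant $C_1$ of type $C$, this gives
$$\begin{aligned}a_{k+1}&\le(1-2\mu\alpha_k)a_k+C_1\alpha_k\big[b_k+p\beta_k(1+a_k+b_k)\big],\\ b_{k+1}&\le(1-2\mu\beta_k)b_k+C_1\beta_k\big[\varepsilon_k(a_k+b_k)+p\beta_k(1+a_k+b_k)\big].\end{aligned}\tag{24}$$

Set $\kappa=2C_1/\mu$, $C_0=4\kappa C_1/\mu$, and $E_k=\max\{a_k,\kappa b_k\}$. Choose $n_*\le D$ so that (13), $C_0\varepsilon_k\le1$, and $2C_0\beta_k\le1$ hold for all $k\ge n_*$.

For $k\ge m$, we have $a_k+b_k\le2E_k$ and $C_0p\beta_k\le1$. Hence (24) implies
$$a_{k+1}\le E_k-\mu\alpha_k(E_k-C_0p\beta_m),\qquad\kappa b_{k+1}\le E_k-\mu\beta_k(E_k-C_0p\beta_m).$$
As $\alpha_k\le\beta_k$, it follows that
$$(E_{k+1}-C_0p\beta_m)_+\le(1-\mu\alpha_k)(E_k-C_0p\beta_m)_+.$$
Iterating proves (14), because $E_k$ and $\|r_k\|_{L^p}^2$ agree within a factor $C$.

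For (15), define $a_k$ and $b_k$ using $x_k\mathbf 1\{\tau>k\}$ and $y_k\mathbf 1\{\tau>k\}$. Multiply (8) by the $\mathcal F_k$-measurable variable $\mathbf 1\{\tau>k\}$, which dominates $\mathbf 1\{\tau>k+1\}$. On $\{\tau>k\}$ we have $S_k\le2r_k$. So (24) holds with $a_k+b_k$ in place of $1+a_k+b_k$, provided $C_1$ is chosen large enough for both cases. This gives $E_{k+1}\le(1-\mu\alpha_k)E_k$, and (15) follows.

Finally, conditioning on an event in $\mathcal F_m$ preserves the noise assumptions from time $m$ onwards. ∎

*Proof of Lemma 9.* We use the hyperbolic cosine method of Pinelis (1994). Let $f$ be the sum of the differences up to time $k$. Then
$$\|f+d_{k+1}\|^2\le\|f\|^2+c_k^2+2f^\top d_{k+1}.$$
The right side lies between $(\|f\|-c_k)^2$ and $(\|f\|+c_k)^2$, and its conditional mean is their midpoint. The function $t\mapsto\cosh(\lambda\sqrt t)$ is increasing and convex on $[0,\infty)$. Therefore
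$$\mathbb E[\cosh(\lambda\|f+d_{k+1}\|)\mid\mathcal F_k]\le\cosh(\lambda\|f\|)\cosh(\lambda c_k)\le\cosh(\lambda\|f\|)e^{\lambda^2c_k^2/2}.$$
It follows that $\cosh(\lambda\|\sum_kd_{k+1}\|)\exp(-\lambda^2\sum_kc_k^2/2)$ has mean at most one. Markov's inequality and $\cosh t\ge e^t/2$ finish the proof. ∎

## Appendix C. Proof of Corollary 5

Let $u_n=\|w_n\|$ for GTD(0), and $u_n=\phi_n^\top w_n$ for GTD2 and TDC. In every case,
$$\|w_{n+1}\|^2\le\|w_n\|^2+\beta_n(\Delta_n^2-u_n^2).$$
For GTD(0), this follows from convexity of the squared norm. For the other two, it is the energy inequality for the least-mean-squares algorithm (Hassibi, Sayed, and Kailath 1996). To verify it, expand the square and use $\beta_n\|\phi_n\|^2\le1$ together with
$$2u_n(\Delta_n-u_n)+(\Delta_n-u_n)^2=\Delta_n^2-u_n^2.$$

All three methods also satisfy $\|\theta_{n+1}-\theta_n\|\le\alpha_n(|\Delta_n|+2|u_n|)$, so
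$$\|\theta_{n+1}\|^2\le\|\theta_n\|^2+\alpha_n\big(\|\theta_n\|^2+4\Delta_n^2+16u_n^2\big).$$
Let $U_n=1+\|\theta_n\|^2+16\varepsilon_n\|w_n\|^2$. When we combine the two bounds, the terms in $u_n^2$ cancel. Since $\Delta_n^2\le5(1+\|\theta_n\|^2)$, we obtain
$$U_{n+1}\le(1+101\alpha_n)U_n.$$
Thus $\ln S_n\le Dn^{1-\alpha}$ for all $n\ge1$, on every sample path.

Apply Theorem 7 from $n_0=\lceil L_\delta^{1/\beta}\rceil$. At level $L_n$, we have
$$\Lambda\le Dn_0^{1-\alpha}+2\ln(n+1).$$
So (10) holds for all $n\ge Dn_0$, and the proof of Theorem 3(b) gives the result. ∎

## Appendix D. Proof of Corollary 6

We use the Poisson equation method (Benveniste, Métivier, and Priouret 1990). Write $z_n=(\theta_n,w_n)$, $h=(h_1,h_2)$, $F=(F_1,F_2)$, and $\Sigma_n=\operatorname{diag}(\alpha_nI,\beta_nI)$. The function
$$g(y;z)=\sum_{j\ge1}\mathcal P^jF(\cdot\,;z)(y)$$
is affine in $z$. By the mixing assumption, its coefficients have norm at most $C$. Since $\mathcal P(F+g)=g$, the variables
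$$M_{n+1}=F(Y_{n+1};z_n)+g(Y_{n+1};z_n)-g(Y_n;z_n)$$
are martingale differences for the filtration of the chain. They have norm at most $C(1+\|z_n\|)$.

Set $\tilde z_n=z_n+\Sigma_ng(Y_n;z_n)$. Substitution gives
$$\tilde z_{n+1}=\tilde z_n+\Sigma_n[h(\tilde z_n)+M_{n+1}+e_{n+1}],$$
where
$$e_{n+1}=h(z_n)-h(\tilde z_n)+\Sigma_n^{-1}\Sigma_{n+1}g(Y_{n+1};z_{n+1})-g(Y_{n+1};z_n).$$
Both $\|\tilde z_n-z_n\|$ and $\|z_{n+1}-z_n\|$ are at most $C\beta_n(1+\|z_n\|)$. Also, $\|\Sigma_n^{-1}\Sigma_{n+1}-I\|\le\beta_n$. Hence
$$\|e_{n+1}\|\le C\beta_n(1+\|z_n\|).$$

From some time $n_0\le D$ onwards, $1+\|z_n\|$ and $1+\|\tilde z_n\|$ agree within a factor of two. The pathwise bound (9) still holds for $z_n$, and controls the times up to $n_0$. Thus Theorem 7 applies to $\tilde z_n$, with $\iota=1$, with $K$ replaced by $C$, and with $\Lambda\le DL^{1-\beta}$.

Part (i) of that theorem transfers directly to $z_n$. On the event in part (ii), we have $1+\|z_n\|\le Ce^{C\beta_nL}$. The slow and fast components of $z_n-\tilde z_n$ are therefore at most $C\alpha_ne^{C\beta_nL}$ and $C\beta_ne^{C\beta_nL}$. These are absorbed in (11) and (12), so part (ii) transfers as well.

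The proof of Theorem 3(a) now gives the first claim. If $\alpha\le2\beta$, then $\beta_n\le\sqrt{\alpha_n}$, so the extra term is absorbed and the proof of Theorem 3(b) also applies. ∎
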